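\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\ARC}{\texttt{ARC-Top}-$K$}
\newcommand{\RandK}{\texttt{Rand}-$K$}
\newcommand{\TopK}{\texttt{Top}-$K$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{All-Reduce Compatible \texttt{Top}-$K$ Beyond the Contraction Factor:\\
Optimal Sparsity-Adaptive Rates with Damped Error Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \ARC\ compressor of Chen et al.\ lets $N$ nodes agree on $K$ of the $m$ rows of a gradient and average them by \texttt{All-Reduce}. Its rate under momentum error feedback (EF21M) is $\cO(\sqrt{L\delta_0\sigma^2/(NT)}+(m/K)L\delta_0/T)$, which random row selection also attains. We damp the EF21M estimator by the momentum factor. Under the same assumptions, and for every $k$ between $K$ and $m$, the squared norm of the $k$ largest gradient rows then converges at the rate $\cO(\sqrt{L_k\delta_0\nu_k^2/(NT)}+(k/K)L_k\delta_0/T)$, given a sketch of rank $\log(2m/K)$. Here $L_k\le L$ and $\nu_k\le\sigma$ measure curvature and noise on $k$ rows. The earlier rate is the case $k=m$. When the true gradient is compressible, the Euclidean rate loses its dependence on $m$, even under dense noise and without knowledge of the sparsity level. A matching lower bound holds for zero-respecting methods with any row-selection rule. We also prove that neither \RandK\ nor the original EF21M attains our rates, and we correct the contraction bound stated for \ARC.
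\end{abstract}

\section{Introduction}
Data-parallel and federated training both ask $N$ nodes to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^{m\times n}} f(x):=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x):=\E_{\xi\sim\mathcal D_i}F_i(x,\xi).
\end{equation}
The parameters are arranged in $m$ rows, the losses may be non-convex, and only node $i$ can sample from $\mathcal D_i$. Averaging full gradients often costs more than computing them, so practical systems exchange only $K\ll m$ rows per iteration.

\subsection{Limitations of Existing Convergence Guarantees}
Chen et al.~\cite{arc} introduced \ARC, which uses a small sketch to select the same $K$ important rows on every node. Their main theorem combines it with EF21M~\cite{ef21m}. With smoothness $L$, variance $\sigma^2$ and initial gap $\delta_0$, it gives
\begin{equation}\label{eq:old}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2=\cO\Bigg(\sqrt{\frac{L\delta_0\sigma^2}{NT}}+\frac mK\,\frac{L\delta_0}{T}\Bigg).
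\end{equation}
(Their statement has two more terms, both weighted geometric means of these two.)

The proof sees the compressor only through the contraction factor $K/m$. Hence \eqref{eq:old} holds equally for \RandK, and it charges for all $m$ rows even when few of them matter. It also matches the lower bound for contractive compressors~\cite{neolithic}, so an argument based on contraction alone cannot improve it. Sparsity of $\nabla f$ is not directly usable either, because the compressor never receives $\nabla f$. Its input is a residual that contains dense noise.

\begin{center}
\fbox{\parbox{0.92\linewidth}{\textit{\textbf{(Question)} Can \ARC\ converge at a rate governed by the rows that carry the true gradient, with one sample per node and iteration, dense noise and arbitrary data heterogeneity?}}}
\end{center}

\subsection{Main Results}
We answer this question with \emph{damped EF21M}, in which the transmitted estimator decays at the same speed as the momentum.
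\begin{itemize}
\item \textbf{A stronger convergence theorem.} Theorem~\ref{thm:main} replaces the three constants $m,L,\sigma$ in \eqref{eq:old} by $k$-row versions $k,L_k,\nu_k$ and bounds the $k$ largest gradient rows. It needs no additional assumption, no initial large batch and no uncompressed round. The choice $k=m$ gives \eqref{eq:old}.
\item \textbf{Adaptivity.} With the step size and momentum of uncompressed momentum SGD, one run satisfies a bound for all sparsity levels at once. This yields Euclidean rates independent of $m$ for compressible gradients (Corollary~\ref{cor:euclid}).
\item \textbf{Optimality and separation.} Theorem~\ref{thm:lower} matches our rate for every $k$ and shows that \RandK\ must pay the factor $m/K$. Proposition~\ref{prop:ef21m} gives an instance on which every tuning of EF21M has error $\Omega(T^{-1/3})$, while ours is $\cO(T^{-1})$.
\end{itemize}
Table~\ref{tab:cmp} summarizes the comparison. The gain in iteration count depends on the instance, and this is unavoidable: by Theorem~\ref{thm:lower} with $k=m$, some instances force \eqref{eq:old} for every selection rule.

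\begin{table}[h]
\centering
\caption{Bounds on $\frac1T\sum_t\E\|\nabla f(x_t)\|^2$ when the $k\ge K$ largest rows carry half of $\|\nabla f\|^2$, for sketch rank $r\ge\log(2m/K)$ and large $T$.}
\label{tab:cmp}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\toprule
Method & Bound & Reference\\
\midrule
EF21M with \ARC & $\cO\big(\sqrt{L\delta_0\sigma^2/(NT)}+mL\delta_0/(KT)\big)$ & \cite{arc}\\
Damped EF21M, $k$ unknown & $\cO\big(\sqrt{L\delta_0\sigma^2/(NT)}+kL\delta_0/(KT)\big)$ & Theorem~\ref{thm:main}(b)\\
Damped EF21M, tuned to $k$ & $\cO\big(\sqrt{L_k\delta_0\nu_k^2/(NT)}+kL_k\delta_0/(KT)\big)$ & Theorem~\ref{thm:main}(a)\\
\midrule
Any $K$-row method & $\Omega\big(\sqrt{L_k\delta_0\nu_k^2/(NT)}+kL_k\delta_0/(KT)\big)$ & Theorem~\ref{thm:lower}(a)\\
Any $K$-row method with \RandK & $\Omega\big(mL\delta_0/(KT)\big)$ & Theorem~\ref{thm:lower}(b)\\
\bottomrule
\end{tabular}
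\end{table}

\noindent\textbf{Notation.} The rows of $v\in\R^{m\times n}$ are $v_1,\dots,v_m$, and $v$ is \emph{$k$-sparse} if at most $k$ of them are nonzero. We write $\|v\|$ for the Frobenius norm and $\|v\|_{2,q}=(\sum_j\|v_j\|^q)^{1/q}$. The norm $\|v\|_{(s)}$ is the Frobenius norm of the $s$ largest rows. It satisfies $\|v\|_{(m)}=\|v\|$ and
\begin{equation}\label{eq:compare}
\|v\|_{(s)}^2\le\max\{1,s/k\}\,\|v\|_{(k)}^2 .
\end{equation}
We set $\cG_s:=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|_{(s)}^2$, so $\cG_m$ is the left side of \eqref{eq:old}. Logarithms are natural, and $\cO,\Omega$ hide universal constants.

\section{Related Works}
\noindent\textbf{Error Feedback.} On one node, classical error feedback attains \eqref{eq:old}~\cite{stich}. EF21~\cite{ef21}, EF21M~\cite{ef21m} and EControl~\cite{econtrol} handle heterogeneous nodes. Later work covers non-Euclidean updates~\cite{efmuon}, tight worst-case analysis~\cite{tight} and decentralized networks~\cite{cedef}. All of these guarantees are expressed through a contraction factor. The closest work to ours is \cite{arc}, which builds on GreedyLore~\cite{greedylore}.

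\smallskip
\noindent\textbf{Structure-Aware Compression.} The benefit of greedy selection with exact gradients is known from Gauss--Southwell coordinate descent~\cite{nutini}. Richt\'arik et al.~\cite{rare} prove a benefit of \TopK\ with error feedback for exact gradients when each feature occurs on few nodes. Other methods exploit approximately sparse stochastic gradients~\cite{wangni}, compressed sensing~\cite{tang} or curvature structure~\cite{safaryan,core}. Our sparsity conditions concern only the exact global gradient. Local gradients, noise and error buffers may all be dense.

\smallskip
\noindent\textbf{Decaying Memory.} The idea of damping is not ours. Descours et al.~\cite{projfl} add a forgetting factor to EF21 in their experiments, and the residual of our recursion evolves like the momentum buffer of DeMo~\cite{demo}. Moayedikia~\cite{buffer} proves dimension-free bounds on a decayed buffer, leading to rates that assume bounded gradients and have an additive error floor. Our contribution is the analysis. When the forgetting factor equals the momentum factor, an exact energy identity replaces the contraction argument and no floor appears.

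\section{Limitations of EF21M with ARC-Top-$K$}
We recall the compressor together with a variant that has the same communication cost.

\begin{definition}[\ARC]\label{def:arc}
Node $i$ holds $p^{(i)}\in\R^{m\times n}$, and $p=\frac1N\sum_ip^{(i)}$. A common seed generates standard Gaussian matrices $V_1,\dots,V_m\in\R^{n\times r}$. They are all equal in the \emph{shared sketch} of \cite{arc}, and independent in the \emph{row-wise sketch}. One \texttt{All-Reduce} of the vectors $p^{(i)}_jV_j$ gives the scores $\Sigma_j=\|p_jV_j\|^2/r$. The map $\cC_{\sf local}$ keeps the $K$ rows of highest score and zeroes the others. A second \texttt{All-Reduce} gives $\cC(p)=\frac1N\sum_i\cC_{\sf local}(p^{(i)})$.
\end{definition}
A call costs $2Kn+2mr$ scalars per node. Since $\cC(p)$ is a restriction of $p$ to $K$ rows, we have $\ip{p}{\cC(p)}=\|\cC(p)\|^2$ and $\|p-\cC(p)\|^2=\|p\|^2-\|\cC(p)\|^2$.

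\smallskip
\noindent\textbf{Correlated Scores.} Proposition~2 of \cite{arc} asserts that $\E\|\cC(p)\|^2\ge\frac Km\|p\|^2$ for the shared sketch. Its proof requires larger rows to be selected more often, which can fail when the scores are correlated.

\begin{proposition}\label{prop:counter}
For the shared sketch, any fixed $r$ and any $c>0$, there are $m,n$ and $p$ with $\E\|\cC(p)\|^2<c\frac Km\|p\|^2$ for $K=1$.
\end{proposition}
\begin{proof}
Let $p$ consist of $M$ copies of the unit row $e_1$ and the $M$ rows $\sqrt\varepsilon\,e_2,\dots,\sqrt\varepsilon\,e_{M+1}$. Then $\|p\|^2/m\ge1/2$. The first $M$ rows share one score. The other scores are i.i.d., unbounded and independent of that one. As $M\to\infty$, a row of the second kind is selected with probability tending to one, so $\E\|\cC(p)\|^2\to\varepsilon$. Take $\varepsilon<c/2$.
\end{proof}

\noindent\textbf{Stale Estimates.} In EF21M, a row that is not selected keeps moving the model along its last transmitted value. This forces a small step even if the row is unimportant. The averaged recursion in \cite{arc} starts from $g_0=h_0$ and, with exact gradients, reads
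\[
h_0=\nabla f(x_0),\quad h_t=(1-\eta)h_{t-1}+\eta\nabla f(x_t),\quad g_t=g_{t-1}+\cC(h_t-g_{t-1}),\quad x_{t+1}=x_t-\gamma g_t .
\]

\begin{proposition}\label{prop:ef21m}
Let $L,\delta>0$, $T\ge2$, $n=1$, $m\ge2KT+1$ and $x_0=0$. There is a convex $L$-smooth $f$ with $f(0)-\inf f\le2\delta$ on which this recursion has $\cG_m\ge L\delta/(32T^{1/3})$ for all $\gamma>0$ and $\eta\in(0,1]$.
\end{proposition}
\begin{proof}
Define $\mu,c>0$ by $\mu^2=L\delta T^{-1/3}$ and $(m-1)L^2c^2=L\delta/T$, and let
\[
f(y)=-\mu y_1+\frac L2\max\{y_1-\delta/\mu,0\}^2+\frac L2\sum_{j\ge2}(y_j-c)^2 .
\]
The initial gap is $\delta+\mu^2/(2L)+\delta/(2T)\le2\delta$.

Suppose $\gamma L\le T^{-2/3}$. By induction on $t<T$, the first entry of $x_t$ is $\gamma\mu t\le\delta/\mu$, and the first entries of $\nabla f(x_t)$, $h_t$ and $g_t$ equal $-\mu$. Thus $\cG_m\ge\mu^2$.

Suppose $\gamma L>T^{-2/3}$. At least half of the rows $j\ge2$ are never selected, and on them $\partial_jf(x_t)=Lc(\gamma Lt-1)$. Therefore
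\[
\cG_m\ge\frac{L\delta}{2T}\cdot\frac1T\sum_{t<T}(\gamma Lt-1)^2\ge\frac{L\delta}{2T}\,\gamma^2L^2\,\frac{T^2-1}{12}\ge\frac{L\delta}{32T^{1/3}}.\qedhere
\]
\end{proof}

\section{ARC-Top-$K$ Beyond Contraction}
\noindent\textbf{\ARC\ Retains Energy at Every Scale.} The next result compares the retained energy with that of the $s$ largest rows. Define
\begin{equation}\label{eq:rho}
\rho_s:=6+\frac8r\log\frac{2m}{K}\quad\text{(shared sketch)},\qquad
\rho_s:=6+\frac8r\log\frac{2m}{s}\quad\text{(row-wise sketch)}.
\end{equation}

\begin{proposition}\label{prop:gain}
For all $p$ and all integers $K\le s\le m$, we have $\displaystyle\E\|\cC(p)\|^2\ge\frac{K}{\rho_s\,s}\|p\|_{(s)}^2$.
\end{proposition}
\begin{proof}
Write $a_j=\|p_j\|^2$ and $\Sigma_j=a_j\chi_j$, where each $r\chi_j$ is chi-squared with $r$ degrees of freedom. Let $\pi(l)$ be the row with the $l$-th highest score, and put $\phi_l=\E\sum_{i\le l}a_{\pi(i)}$. Then $\phi_K=\E\|\cC(p)\|^2$.

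Fix $l$ and set $\lambda=3+\frac4r\log\frac{2m}l$. From $y_+\le\frac4{er}e^{ry/4}$ and $\E e^{r\chi_j/4}=2^{r/2}$ we get
\[
\E(\chi_j-\lambda)_+\le\frac4{er}\big(\sqrt2\,e^{-3/4}\big)^r\frac l{2m}\le\frac l{2m}.
\]
The $l$ highest scores sum to at least the scores of the $l$ largest rows, and $\E\chi_j=1$. Using \eqref{eq:compare} in the last step,
\[
\|p\|_{(l)}^2\le\E\sum_{i\le l}a_{\pi(i)}\chi_{\pi(i)}\le\lambda\phi_l+\frac l{2m}\|p\|^2\le\lambda\phi_l+\frac12\|p\|_{(l)}^2 .
\]
So $\phi_l\ge\|p\|_{(l)}^2/(2\lambda)$, whatever the dependence among the scores. For the shared sketch, take $l=K$ and apply \eqref{eq:compare}.

For the row-wise sketch, take $l=s$. It remains to show $\phi_K/K\ge\phi_s/s$. Zero rows rank last almost surely and can be ignored. For the others, the joint density of the ranking $\pi$ and the sorted scores $y_1>y_2>\cdots$ is $\exp(-\frac r2\sum_iy_i/a_{\pi(i)})$ times a factor independent of $\pi$. Of two rankings that differ by exchanging positions $i$ and $i+1$, the one that puts the larger $a_j$ first has the larger density. Hence $\E a_{\pi(i)}\ge\E a_{\pi(i+1)}$, and $\phi_l/l$ is nonincreasing in $l$.
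\end{proof}

\noindent\textbf{Choice of the Sketch.} If $r\ge\log(2m/K)$, then $\rho_s\le14$ for both sketches. The experimental setting of \cite{arc}, with $m/K=5$ and $r=4$, meets this condition. For the row-wise sketch, $\rho_m\le12$ for every $r\ge1$. In that case the proof even gives $\phi_K\ge\frac Km\phi_m=\frac Km\|p\|^2$, which restores the contraction factor stated in \cite{arc}.

\section{Communication-Efficient Method using Damped Error Feedback}
Fix $0<\eta\le\theta\le1$ and let $\beta=1-\eta$. Starting from $h^{(i)}_{-1}=g^{(i)}_{-1}=0$, \textbf{damped EF21M} iterates
\begin{subequations}\label{eq:method}
\begin{align}
h_t^{(i)}&=\beta h_{t-1}^{(i)}+\eta\nabla F_i(x_t,\xi_t^{(i)}),\\
g_t^{(i)}&=\beta g_{t-1}^{(i)}+b_t\,\cC_{\sf local}\big(h_t^{(i)}-\beta g_{t-1}^{(i)}\big),\label{eq:method-g}\\
x_{t+1}&=x_t-\frac\gamma N\sum_{i=1}^Ng_t^{(i)} .
\end{align}
\end{subequations}
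Each iteration draws a fresh sketch and an independent coin $b_t\sim\mathrm{Bernoulli}(\theta)$ from the common seed. Nothing is sent when $b_t=0$, a device familiar from ProxSkip~\cite{proxskip}. Every node can maintain the average of the $g_t^{(i)}$ from the outputs of $\cC$. For $\theta=1$, the update differs from EF21M only by the factor $\beta$ in \eqref{eq:method-g}. We use the assumptions of \cite{arc}.

\begin{assumption}[Smoothness and lower boundedness]\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz, and $f^*:=\inf f>-\infty$. We write $\delta_0=f(x_0)-f^*$ and exclude the trivial case $\delta_0=0$.
\end{assumption}

\begin{assumption}[Stochastic gradient oracle]\label{as:noise}
Samples are independent across nodes and iterations. For all $i$ and $x$, the error $\nabla F_i(x,\xi)-\nabla f_i(x)$ has mean zero and second moment at most $\sigma^2$.
\end{assumption}

For an integer $k\le m$, let $0<L_k\le L$ and $\sigma_k\le\sigma$ be constants such that
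\[
\|\nabla f(x+v)-\nabla f(x)\|_{(k)}\le L_k\|v\|,\qquad \E\|\nabla F_i(x,\xi)-\nabla f_i(x)\|_{(k)}^2\le\sigma_k^2
\]
for all $x$, $i$ and $k$-sparse $v$. This adds no assumption, since $L_k=L$ and $\sigma_k=\sigma$ always qualify. Put
\[
\nu_k^2:=\min\{\sigma^2,\ 42\,\sigma_k^2\log(em/k)\}.
\]

The analysis uses five lemmas, in which both assumptions are in force and $k$ is fixed. Let $h_t,g_t$ be the node averages, let $\nabla_t=\nabla f(x_t)$, and let $\nabla_t+\zeta_t$ be the averaged stochastic gradient. Then
\begin{equation}\label{eq:avg}
h_t=\beta h_{t-1}+\eta(\nabla_t+\zeta_t),\qquad p_t:=h_t-\beta g_{t-1},\qquad u_t:=b_t\cC(p_t),\qquad g_t=\beta g_{t-1}+u_t .
\end{equation}
For the analysis we define $\cC(p_t)$ also when $b_t=0$, and we continue the recursion to $t=T$. All second moments are finite, by induction on $t$. We measure steps in the $k$-support norm~\cite{ksupport},
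\[
\|v\|_*:=\inf\Big\{\sum_l\|v^l\|:\ v=\sum_lv^l\text{ is a finite sum of $k$-sparse matrices}\Big\}.
\]

\begin{lemma}\label{lem:geom}
We have $|\ip av|\le\|a\|_{(k)}\|v\|_*$ and $\|v\|_*\le\|v\|+\|v\|_{2,1}/\sqrt k$, with $\|v\|_*=\|v\|$ if $k=m$. Moreover, for all $x$ and $v$,
\begin{gather*}
\|\nabla f(x+v)-\nabla f(x)\|_{(k)}\le L_k\|v\|_*,\qquad
f(x+v)\le f(x)+\ip{\nabla f(x)}v+\frac{L_k}2\|v\|_*^2,\\
\|\nabla f(x)\|_{(k)}^2\le2L_k(f(x)-f^*).
\end{gather*}
\end{lemma}
\begin{proof}
The first inequality is Cauchy--Schwarz on each $v^l$, and the case $k=m$ is the triangle inequality. For the second, sort the rows by decreasing norm and cut them into blocks $v^1,v^2,\dots$ of $k$ rows. Then $\|v^1\|\le\|v\|$ and $\|v^{l+1}\|\le\|v^l\|_{2,1}/\sqrt k$. The Lipschitz bound follows by adding the terms of a decomposition of $v$ one at a time. Integrating it along the segment gives the quadratic bound. Finally, apply that bound with $v$ equal to $-1/L_k$ times the restriction of $\nabla f(x)$ to its $k$ largest rows.
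\end{proof}

The next lemma adapts the standard martingale inequality for smooth norms~\cite{jn}.

\begin{lemma}\label{lem:noise}
For deterministic weights $w_t$, we have $\E\|\sum_tw_t\zeta_t\|_{(k)}^2\le\frac{\nu_k^2}N\sum_tw_t^2$.
\end{lemma}
\begin{proof}
Order the errors of the individual nodes by iteration and then by node. They form a martingale difference sequence $(\varepsilon_l)$. It suffices to prove $\E\|\sum_lc_l\varepsilon_l\|_{(k)}^2\le\nu_k^2$ when $\sum_lc_l^2=1$. Orthogonality gives the bound $\sigma^2$.

For the other bound, let $q=2+\log(m/k)$ and $\Psi=\|\cdot\|_{2,q}^2$. At $y\ne0$, differentiation and H\"older's inequality give
\[
\nabla^2\Psi(y)[v,v]\le2(q-1)\|y\|_{2,q}^{2-q}\sum_j\|y_j\|^{q-2}\|v_j\|^2\le2(q-1)\Psi(v).
\]
As $\Psi$ is $C^1$, it follows that $\Psi(y+v)\le\Psi(y)+\ip{\nabla\Psi(y)}v+(q-1)\Psi(v)$. Thus $\E\Psi(\sum_lD_l)\le(q-1)\sum_l\E\Psi(D_l)$ for martingale differences $D_l$.

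Split $\varepsilon_l$ into its $k$ largest rows and a remainder. Each row of the remainder has norm at most $\|\varepsilon_l\|_{(k)}/\sqrt k$. Subtracting the conditional mean from both parts gives $\varepsilon_l=\varepsilon_l'+\varepsilon_l''$, where both sequences are martingale differences and
\[
\E\|\varepsilon_l'\|^2\le\sigma_k^2,\qquad\E\Psi(\varepsilon_l'')\le4m^{2/q}\sigma_k^2/k .
\]
Hence $\E\|\sum_lc_l\varepsilon_l'\|_{(k)}^2\le\sigma_k^2$. Since $\|v\|_{(k)}^2\le k^{1-2/q}\Psi(v)$ and $(m/k)^{1/q}\le e$, also $\E\|\sum_lc_l\varepsilon_l''\|_{(k)}^2\le4e^2\sigma_k^2\log(em/k)$. Minkowski's inequality and $(1+2e)^2<42$ finish the proof.
\end{proof}

The following identity is where damping is used. It requires no lower bound on the quality of the selected rows.

\begin{lemma}[Energy identity]\label{lem:energy}
Let $Q_t:=2\ip{h_t}{g_t}-\|g_t\|^2$, so that $Q_{-1}=0$. Then
\[
Q_t=\beta^2Q_{t-1}+\|u_t\|^2+2\beta\eta\ip{\nabla_t+\zeta_t}{g_{t-1}} .
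\]
\end{lemma}
\begin{proof}
Substituting $g_t=\beta g_{t-1}+u_t$ gives
$Q_t=2\beta\ip{h_t}{g_{t-1}}-\beta^2\|g_{t-1}\|^2+2\ip{p_t}{u_t}-\|u_t\|^2$.
Now use $\ip{p_t}{u_t}=\|u_t\|^2$ and the recursion for $h_t$.
\end{proof}

For a scalar process $(y_t)$, define $\cM[y]:=\E[y_T+\eta\sum_{t=0}^{T-1}y_t]$. Summation over $t$ shows that
\begin{equation}\label{eq:sum}
y_{-1}=0\ \text{ and }\ \E y_t\le\beta\,\E y_{t-1}+w_t\ \ (0\le t\le T)\quad\Longrightarrow\quad\cM[y]\le\sum_{t=0}^Tw_t .
\end{equation}
Since $\cM$ is an integral against a positive measure, it obeys the Cauchy--Schwarz and Minkowski inequalities. With $d_t:=h_t-\nabla_t$, set
\begin{gather*}
U:=\sum_{t=0}^T\E\|u_t\|^2,\qquad Z:=U+\cM[\|g\|^2],\qquad S:=\cM[\|g\|_*^2],\qquad P:=\cM[\|d\|_{(k)}^2],\\
\kappa:=\frac{L_k\gamma}\eta,\qquad \Delta:=\frac{\eta\delta_0}\gamma+\frac{T\eta^2\nu_k^2}N .
\end{gather*}
The estimator $g_t$ remembers about $\theta/\eta$ messages of $K$ rows each. The next lemma shows that it therefore behaves like a $(K\theta/\eta)$-sparse matrix.

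\begin{lemma}\label{lem:sparse}
If $k\ge\min\{m,K\theta/\eta\}$, then $S\le3Z$.
\end{lemma}
\begin{proof}
The case $k=m$ is immediate, so let $k\ge K\theta/\eta$. Put $y_t=\|g_t\|_{2,1}$ and $c_t=\|\cC(p_t)\|$. Then $y_t\le\beta y_{t-1}+\sqrt K\,b_tc_t$. The coin $b_t$ is independent of $(y_{t-1},c_t)$, so $\E\|u_t\|^2=\theta\,\E c_t^2$ and
\begin{align*}
\E y_t^2&\le\beta^2\E y_{t-1}^2+2\beta\theta\sqrt K\,\E[y_{t-1}c_t]+K\theta\,\E c_t^2\\
&\le(\beta^2+\beta\eta)\E y_{t-1}^2+K\Big(\frac{\beta\theta}\eta+1\Big)\theta\,\E c_t^2
\ \le\ \beta\,\E y_{t-1}^2+2k\,\E\|u_t\|^2 .
\end{align*}
The last step uses $\beta+\eta=1$ and $\theta\ge\eta$. By \eqref{eq:sum}, $\cM[y^2]\le2kU$. Lemma~\ref{lem:geom} then gives $\sqrt S\le\sqrt{\cM[\|g\|^2]}+\sqrt{2U}\le\sqrt{3Z}$.
\end{proof}

The last lemma is the usual momentum error estimate (cf.~\cite{ef21m}) in the present norms.

\begin{lemma}\label{lem:mom}
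If $\kappa\le1$, then $\sqrt P\le\kappa\sqrt S+2\sqrt\Delta$.
\end{lemma}
\begin{proof}
By \eqref{eq:avg}, $d_t=\bar d_t+z_t$, where
\[
z_t=\eta\sum_{l=0}^t\beta^{t-l}\zeta_l,\qquad\bar d_0=-\beta\nabla_0,\qquad\bar d_t=\beta\bar d_{t-1}+\beta(\nabla_{t-1}-\nabla_t).
\]
Lemma~\ref{lem:geom} gives $\|\bar d_0\|_{(k)}^2\le2L_k\delta_0$. For $t\ge1$, convexity of the squared norm gives
\[
\|\bar d_t\|_{(k)}^2\le\beta\|\bar d_{t-1}\|_{(k)}^2+\eta^{-1}\|\nabla_t-\nabla_{t-1}\|_{(k)}^2\le\beta\|\bar d_{t-1}\|_{(k)}^2+\kappa^2\eta\|g_{t-1}\|_*^2 .
\]
So $\cM[\|\bar d\|_{(k)}^2]\le2L_k\delta_0+\kappa^2S$ by \eqref{eq:sum}. By Lemma~\ref{lem:noise}, $\E\|z_t\|_{(k)}^2\le\frac{\eta^2\nu_k^2}N\sum_{l=0}^t\beta^{t-l}$. Applying \eqref{eq:sum} to this majorant gives $\cM[\|z\|_{(k)}^2]\le(T+1)\eta^2\nu_k^2/N$. Since $L_k\delta_0\le\eta\delta_0/\gamma$,
\[
\sqrt P\le\kappa\sqrt S+\sqrt{2L_k\delta_0}+\sqrt{2T\eta^2\nu_k^2/N}\le\kappa\sqrt S+2\sqrt\Delta .\qedhere
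\]
\end{proof}

\begin{theorem}[\textbf{\ARC\ Convergence with Damped EF21M}]\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold. Let $0<\eta\le\theta\le1$, let the integer $k\le m$ satisfy $k\ge\min\{m,K\theta/\eta\}$, and let $0<\gamma\le\eta/(50L_k)$. Then, for all $T\ge1$ and all integers $K\le s\le m$, recursion \eqref{eq:method} satisfies
\begin{equation}\label{eq:main}
\cG_s\le2400\Big(1+\frac{\rho_s\,s\,\eta}{K\theta}\Big)\Big(\frac{\delta_0}{\gamma T}+\frac{\eta\nu_k^2}N\Big).
\end{equation}
In particular, reading a ratio with zero denominator as $+\infty$:

(a) Given $K\le k\le m$, choose $\eta=\min\{K/k,\sqrt{NL_k\delta_0/(\nu_k^2T)}\}$, $\theta=k\eta/K$ and $\gamma=\eta/(50L_k)$. Then, for all $k\le s\le m$,
\begin{equation}\label{eq:tuned}
\cG_s=\cO\Bigg(\rho_s\,\frac sk\Bigg[\sqrt{\frac{L_k\delta_0\nu_k^2}{NT}}+\frac kK\,\frac{L_k\delta_0}T\Bigg]\Bigg).
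\end{equation}

(b) Choose $\eta=\min\{1,\sqrt{NL\delta_0/(\sigma^2T)}\}$, $\theta=1$ and $\gamma=\eta/(50L)$, none of which depends on $K$ or $m$. Then, simultaneously for all $K\le s\le m$,
\begin{equation}\label{eq:adaptive}
\cG_s=\cO\Bigg(\sqrt{\frac{L\delta_0\sigma^2}{NT}}+\rho_s\,\frac sK\,\frac{L\delta_0}T\Bigg).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound $Z$ and $P$. Sum Lemma~\ref{lem:energy} over $0\le t\le T$. Using $\E\ip{\zeta_t}{g_{t-1}}=0$ and $1-\beta^2=\eta(1+\beta)$, we obtain
\begin{equation}\label{eq:U}
U=\E Q_T+\eta\sum_{t=0}^{T-1}\E R_t,\qquad R_t:=(1+\beta)Q_t-2\beta\ip{\nabla_{t+1}}{g_t}.
\end{equation}
Substituting $h_t=\nabla_t+d_t$ gives
\[
R_t=2\ip{\nabla_t}{g_t}-2\beta\ip{\nabla_{t+1}-\nabla_t}{g_t}+2(1+\beta)\ip{d_t}{g_t}-(1+\beta)\|g_t\|^2 .
\]
By Lemma~\ref{lem:geom}, the first term is at most $\frac2\gamma(f(x_t)-f(x_{t+1}))+L_k\gamma\|g_t\|_*^2$, and the second is at most $2L_k\gamma\|g_t\|_*^2$. As $L_k\gamma\le\kappa$,
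\begin{equation}\label{eq:R}
R_t\le\frac2\gamma\big(f(x_t)-f(x_{t+1})\big)+3\kappa\|g_t\|_*^2+4\|d_t\|_{(k)}\|g_t\|_*-\|g_t\|^2 .
\end{equation}
For the terminal term, combine $2\ip{\nabla_T}{g_T}\le\|\nabla_T\|_{(k)}^2/\kappa+\kappa\|g_T\|_*^2$ with the last inequality of Lemma~\ref{lem:geom}:
\begin{equation}\label{eq:QT}
Q_T\le\frac{2\eta}\gamma\big(f(x_T)-f^*\big)+\kappa\|g_T\|_*^2+2\|d_T\|_{(k)}\|g_T\|_*-\|g_T\|^2 .
\end{equation}
Insert \eqref{eq:R} and \eqref{eq:QT} into \eqref{eq:U}. The function values telescope and $f(x_T)$ cancels. Cauchy--Schwarz and Lemma~\ref{lem:mom} then yield
\[
Z\le\frac{2\eta\delta_0}\gamma+3\kappa S+4\sqrt{PS}\le2\Delta+7\kappa S+8\sqrt{\Delta S}.
\]
By Lemma~\ref{lem:sparse} and $\kappa\le1/50$, we have $7\kappa S\le Z/2$ and $8\sqrt{\Delta S}\le8\sqrt{3\Delta Z}\le Z/4+192\Delta$. Consequently
\begin{equation}\label{eq:ZP}
Z\le776\,\Delta,\qquad P\le2\kappa^2S+8\Delta\le11\,\Delta .
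\end{equation}

The selection rule enters only now. Since the sketch and the coin are independent of $p_t$, Proposition~\ref{prop:gain} gives $\E\|p_t\|_{(s)}^2\le\frac{\rho_ss}{K\theta}\E\|u_t\|^2$. From $\nabla_t=p_t+\beta g_{t-1}-d_t$ and \eqref{eq:compare},
\[
\eta T\,\cG_s\le3\Big(\frac{\rho_ss\eta}{K\theta}\,U+\cM[\|g\|^2]+\max\Big\{1,\frac sk\Big\}P\Big)\le3\Big(1+\frac{\rho_ss\eta}{K\theta}\Big)(Z+P).
\]
The second inequality holds because either $k=m\ge s$ or $k\ge K\theta/\eta$. Applying \eqref{eq:ZP} and dividing by $\eta T$ proves \eqref{eq:main}.

In case (a), $\eta\nu_k^2/N\le L_k\delta_0/(\eta T)$. The right side of \eqref{eq:main} is therefore $\cO\big((1+\rho_ss/k)L_k\delta_0/(\eta T)\big)$, and substituting $\eta$ gives \eqref{eq:tuned}. In case (b), apply \eqref{eq:main} with $k=m$, $L_m=L$ and $\nu_m=\sigma$. The same estimate gives $\cO\big(L\delta_0/(\eta T)+\rho_ssL\delta_0/(KT)\big)$, which is \eqref{eq:adaptive}.
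\end{proof}

Taking $s=m$ in \eqref{eq:adaptive} recovers \eqref{eq:old}, for every $r\ge1$ with the row-wise sketch and for $r\ge\log(2m/K)$ with the shared one. In the rest of this section we assume $r\ge\log(2m/K)$, so that $\rho_s\le14$.

\begin{corollary}[Euclidean rates]\label{cor:euclid}
(i) Suppose $\|\nabla f(x)\|_{(k)}^2\ge\frac12\|\nabla f(x)\|^2$ for all $x$, where $K\le k\le m$ and the dominant rows may vary with $x$. Then tuning (a) gives
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2=\cO\Bigg(\sqrt{\frac{L_k\delta_0\nu_k^2}{NT}}+\frac kK\,\frac{L_k\delta_0}T\Bigg).
\]
Tuning (b) gives the same bound with $L,\sigma$ in place of $L_k,\nu_k$, without knowledge of $k$.

(ii) Suppose the $j$-th largest row of $\nabla f(x)$ has norm at most $Gj^{-a}$ for all $x$ and $j$, where $a>1/2$. Then tuning (b) gives, with a constant depending only on $a$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2=\cO_a\Bigg(\sqrt{\frac{L\delta_0\sigma^2}{NT}}+\frac{L\delta_0}T+G^{1/a}\Big(\frac{L\delta_0}{KT}\Big)^{1-\frac1{2a}}\Bigg).
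\]
\end{corollary}
\begin{proof}
Part (i) follows from $\cG_m\le2\cG_k$. For (ii), summing the tail gives $\cG_m\le\cG_s+G^2s^{1-2a}/(2a-1)$, and the last term can be dropped if $s=m$. Let $s_0=(G^2KT/(L\delta_0))^{1/(2a)}$, and use \eqref{eq:adaptive} with $s=\min\{m,\max\{K,\lceil s_0\rceil\}\}\le K+s_0$.
\end{proof}

\noindent\textbf{Asymptotic Rate and Transient Iterations.} Each of the three constants in \eqref{eq:old} can improve substantially.
\begin{itemize}
\item \emph{Dimension.} In Corollary~\ref{cor:euclid}(i) with tuning (b), the term in $1/\sqrt{NT}$ dominates after $\cO((k/K)^2NL\delta_0/\sigma^2)$ iterations. The transient phase implied by \eqref{eq:old} is longer by the factor $(m/k)^2$.
\item \emph{Noise.} If each row of the noise has norm at most $\sigma/\sqrt m$, one can take $\sigma_k^2=k\sigma^2/m$. In Corollary~\ref{cor:euclid}(i), tuning (a) then multiplies the leading term of \eqref{eq:old} by $\cO(\sqrt{(k/m)\log(em/k)})$.
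\item \emph{Curvature.} This gain needs no sparsity. For $\sigma=0$, $k=K$ and $s=m$, \eqref{eq:tuned} replaces $L$ by $L_K$ in \eqref{eq:old}. If $f(y)=\varphi(m^{-1/2}\sum_jy_j)$ with an $L$-smooth $\varphi$, then $L_K=KL/m$ qualifies and $\cG_m=\cO(L\delta_0/T)$.
\end{itemize}

\noindent\textbf{Separation from EF21M.} On the instance of Proposition~\ref{prop:ef21m}, tuning (b) has $\eta=1$ and $g_t=\cC(\nabla_t)$. Every coordinate $j\ge2$ only moves toward $c$, so these coordinates contribute at most $L\delta/T$ to $\|\nabla_t\|^2$. Hence $\cG_m\le\cG_K+L\delta/T=\cO(L\delta/T)$, against $\Omega(L\delta/T^{1/3})$ without damping.

\smallskip
\noindent\textbf{Communication Cost.} For $\epsilon^2\le L_k\delta_0$, tuning (a) reaches $\cG_k\le\epsilon^2$ with $T$ of order $L_k\delta_0\nu_k^2/(N\epsilon^4)+kL_k\delta_0/(K\epsilon^2)$. The expected number of compressor calls is
\[
\theta T=\min\Big\{T,\ \frac kK\frac{\sqrt{NL_k\delta_0T}}{\nu_k}\Big\}=\cO\Big(\frac kK\,\frac{L_k\delta_0}{\epsilon^2}\Big).
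\]
Even for $k=m$, this removes the $\epsilon^{-4}$ term from the communication of the single-sample method in \cite{arc}. That saving is usually obtained with large batches.

\section{Lower Bounds for Arbitrary Row Selection}
The lower bound in \cite{neolithic} chooses an unfavorable compressor, so it does not constrain greedy selection. We let the method choose its rows freely, within the zero-respecting model of \cite{carmon,arjevani}.

\begin{definition}[$K$-row method]
The method starts at $x_0=0$. In iteration $t$, each node draws one stochastic gradient at $x_t$, and a set $I_t$ of at most $K$ rows is chosen by an arbitrary rule. Entry $(j,c)$ of $x_{t+1}$ may be nonzero only if, for some $t'\le t$, we have $j\in I_{t'}$ and some stochastic gradient drawn up to iteration $t'$ is nonzero at $(j,c)$.
\end{definition}
This class contains \eqref{eq:method}. It also contains classical error feedback and EF21M with zero initialization and any mask common to all nodes.

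\begin{theorem}\label{thm:lower}
Fix $L,\delta>0$, $\sigma\ge0$, $N,T\ge1$ and $K\le k\le m$, and let $n$ be large enough. Consider any $K$-row method, and instances that satisfy Assumptions~\ref{as:smooth} and~\ref{as:noise} with $\delta_0\le\delta$.

(a) There is an instance with $k$-sparse gradients on which
\[
\cG_k=\cG_m=\Omega\Bigg(\min\Bigg\{L\delta,\ \sqrt{\frac{L\delta\sigma^2}{NT}}+\frac kK\,\frac{L\delta}T\Bigg\}\Bigg).
\]

(b) If the law of $(I_t)$ does not depend on the instance, as for \RandK, there is a noiseless instance with $1$-sparse gradients on which $\cG_m=\Omega(\min\{L\delta,\ mL\delta/(KT)\})$.
\end{theorem}
The constants $L_k=L$ and $\nu_k=\sigma$ are valid for these instances. For $r\ge\log(2m/K)$, part (a) therefore matches \eqref{eq:tuned} at $s=k$, and \eqref{eq:adaptive} at every $s$, whenever those bounds are below the trivial level $L\delta$.

\begin{proof}
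We modify the chain of \cite{carmon} so that a link opens only after more than half of $k$ rows have moved. Let $\psi(y)=3y^2-2y^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. For a chain length $M\le n$, define $w_0=1$ and
\begin{gather*}
w_c(x)=\psi\Big(\frac4k\sum_{j\le k}\psi(x_{jc})-2\Big),\qquad v_c(x)=\sum_{j\le k}\psi\Big(\frac{x_{jc}+2}4\Big),\\
\Phi(x)=-\sum_{c=1}^Mw_{c-1}(x)\,v_c(x)+\frac12\sum_{j\le k}\sum_{c\le M}\min\{x_{jc},0\}^2 .
\end{gather*}
This construction makes sense for every $k\ge1$ and has three properties.

\emph{Regularity.} Clearly $\Phi(0)-\inf\Phi\le kM$. The value, gradient norm and gradient Lipschitz constant of $w_c$ are $\cO(1)$, $\cO(k^{-1/2})$ and $\cO(k^{-1})$. Those of $v_c$ are $\cO(k)$, $\cO(k^{1/2})$ and $\cO(1)$. So each product $w_{c-1}v_c$ is $\cO(1)$-smooth. Products with $c$ of equal parity involve disjoint columns. Hence $\Phi$ is $\ell$-smooth for a universal constant $\ell$.

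\emph{Large gradient.} Suppose column $M$ of $x$ has at most $k/2$ nonzero entries, so that $w_M=0$. Let $c$ be the first index with $w_c<1$. Then $w_{c-1}=1$, and more than $k/4$ indices $j\le k$ have $x_{jc}<1$. Every summand of $\Phi$ is nonincreasing in every entry. If $-1\le x_{jc}<1$, the term $-w_{c-1}v_c$ contributes at most $-9/32$ to $\partial_{jc}\Phi$. If $x_{jc}<-1$, the quadratic term contributes at most $-1$. Thus $\|\nabla\Phi(x)\|^2\ge k/64$.

\emph{Chain property.} If column $c\le M$ of $x$ is zero, then $w_c$ vanishes near $x$, and $\partial_{jc}\Phi(x)=-\frac38w_{c-1}(x)$ for $j\le k$. This is zero when $c\ge2$ and column $c-1$ has at most $k/2$ nonzero entries.

Let all $f_i$ equal $f(x)=\frac{L\lambda^2}\ell\Phi(x/\lambda)$, where $\lambda^2=\ell\delta/(LkM)$. Then $f$ is $L$-smooth, $\delta_0\le\delta$, and
\begin{equation}\label{eq:large}
\|\nabla f(x)\|^2\ge\frac{L\delta}{64\,\ell M}\qquad\text{if column $M$ of $x$ has at most $k/2$ nonzero entries.}
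\end{equation}

\emph{Communication term.} Use exact gradients. Let $\tau_0=0$, and let $\tau_c$ be the first $t$ at which column $c$ of $x_t$ has more than $k/2$ nonzero entries. By the chain property and induction on $t$, column $c$ of both $x_t$ and $\nabla f(x_t)$ is zero for $t<\tau_{c-1}$. The nonzero entries in column $c$ of $x_t$ therefore lie in the rows $\bigcup_{\tau_{c-1}\le t'<t}I_{t'}$. It follows that $\tau_c\ge\tau_{c-1}+k/(2K)$. For $M=\lceil2KT/k\rceil$ we get $\tau_M\ge T$, and \eqref{eq:large} gives $\cG_m=\Omega(\min\{L\delta,kL\delta/(KT)\})$.

\emph{Noise term.} Let $\sigma>0$. Use the construction with one row, and hide the next link as in \cite{arjevani}. Let $c(x)$ be the last nonzero column of $x$, with $c(0)=0$. If $c(x)<M$, the oracle multiplies entry $(1,c(x)+1)$ of $\nabla f(x)$ by $B/\omega$, where
\[
B\sim\mathrm{Bernoulli}(\omega),\qquad\omega=\min\{1,L\delta/(\ell M\sigma^2)\}.
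\]
All other entries are exact. By the chain property, the square of that entry of $\nabla f(x)$ is at most $L\delta/(\ell M)$. The oracle is thus unbiased with variance at most $\sigma^2$.

The furthest column reached by any stochastic gradient advances by at most one per iteration, and does so with conditional probability at most $N\omega$. Take $M=\lceil\sqrt{2NTL\delta/(\ell\sigma^2)}\rceil$, so that $NT\omega\le M/2$. By Markov's inequality, column $M$ of $x_0,\dots,x_{T-1}$ is zero with probability at least $1/2$. Then \eqref{eq:large} gives $\cG_m=\Omega(\min\{L\delta,\sqrt{L\delta\sigma^2/(NT)}\})$. The harder of the two instances proves (a).

\emph{Instance-independent selection.} Some row is selected at most $KT/m$ times in expectation during the first $T$ iterations. Place the one-row construction there, with exact gradients and $M=\lceil2KT/m\rceil$. As in the communication argument, $\tau_M<T$ requires at least $M$ selections of this row. That event has probability at most $1/2$, and \eqref{eq:large} proves (b).
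\end{proof}

\section{Conclusion}
Damping the EF21M estimator by the momentum factor makes stability independent of the compression ratio, because an energy identity controls the iterates for every choice of rows. With greedy selection, this gives a family of rates that contains the rate of \cite{arc}. The rates improve on it when the gradient is concentrated or when curvature is spread across rows, and they are optimal among $K$-row methods. Our results are theoretical, and their effect on practical training remains to be measured. Our proof also relies on a mask common to all nodes and does not cover independent local \TopK\ selection.

\end{document}
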